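# The Complexity of Robot Games with One-Sided Semilinear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robot game on $\mathbb Z$, a reacher and an opponent alternately add integers, given in binary, to a counter. Arul and Reichert proved that deciding whether the reacher can end a round at $0$ is EXPTIME-complete. We replace $\{0\}$ by any fixed semilinear target that is bounded below or above. The problem is in P if a nonzero translation maps the target into itself, EXPTIME-complete if the target is a single point, and EXPSPACE-complete in every other case. For the target $\{0,1\}$, it is EXPSPACE-complete even if the opponent can only add $0$ or $3$.

## 1 Introduction

Robot games [3] are counter games without control states. Each of two players owns a finite set of integers, called moves. In every round the opponent adds one of his moves to a counter, and the reacher answers with one of hers. She wins if a round ends in a given target set $T$.

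For $T=\{0\}$, Arul and Reichert [1] showed that the game is EXPTIME-complete. We ask to which other targets this result extends, and answer the question for all semilinear targets bounded on one side. Singletons are EXPTIME-complete by translation. A target that some nonzero translation maps into itself gives a problem in P. *Every other such target gives an EXPSPACE-complete problem*, even with a fixed set of opponent moves and a bounded number of reacher moves. The targets $\{0,1\}$ and $\{0\}\cup\{1,3,5,\dots\}$ are examples.

The algorithm of [1] uses the fact that a sum of winning counter values is winning. The winning set is therefore periodic beyond a bound obtained from the Frobenius problem. With two target points this argument fails, and we show that both the bound and the period can be doubly exponential. The same construction gives EXPSPACE-completeness for the target $\{0\}$ if a visit to $0$ after the opponent's move also counts.

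The reduction stores each fact about a computation in two copies, which lie in different residue classes. Each opponent move forces the reacher to use one of the two kinds of copy. She can answer both only if the counter encodes a true fact. Two target points provide the two copies of the initial fact. If the target is infinite, we must also keep her from using its periodic part as a shortcut.

With control states, one-counter reachability games with binary updates are EXPSPACE-complete by a theorem of Hunter [4]. The same holds for robot games with states on the line [7]. Our lower bound needs no states. Jančar, Osička and Sawa [5] gave a direct proof of Hunter's theorem, together with examples of doubly exponential periods, and Section 4.2 follows their treatment of a computation as a recurrence. Packing several sets of integers into residue classes of one set is an idea of Jeż and Okhotin [6], and the hardness proof of [1] also stores locations in digits. Semilinear targets have been classified for one-player counter automata with states by Shakiba, Sinclair-Banks and Zetzsche [9].

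## 2 Definitions

A *robot game* is a pair $(U,V)$ of finite non-empty subsets of $\mathbb Z$, where $U$ belongs to the reacher and $V$ to the opponent. A round leads from $x$ to $x+v+u$, where $v\in V$ is chosen first and $u\in U$ second. The reacher wins if the counter lies in the target $T$ initially or at the end of a round. Let
$$\mathrm{Pre}(X)=\{x\in\mathbb Z\mid \forall v\in V\ \exists u\in U:\ x+v+u\in X\}.$$
The set $\mathrm{Win}$ of counter values from which she can force a win is the union of the sets $W_0=T$ and $W_{m+1}=W_m\cup\mathrm{Pre}(W_m)$. It is the least superset of $T$ that is closed under $\mathrm{Pre}$. The *rank* of a winning value is the first $m$ for which it lies in $W_m$. The other values are *losing*.

For a fixed $T$, the problem $\mathrm{Robot}(T)$ asks whether $x_0\in\mathrm{Win}$, given $U$, $V$ and $x_0$ in binary. Translating or reflecting $T$ gives an equivalent problem.

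For example, let $T=\{0,1\}$, $V=\{0,3\}$ and $U=\{4,6\}$. From $-6$, the reacher answers $0$ with $6$ and $3$ with $4$. Any value in $\mathrm{Pre}(X)$ requires two points of $X$ at distance $1$, $3$ or $5$, so $\mathrm{Win}=\{-6,0,1\}$. This set is not closed under addition.

A set is *semilinear* if it is a finite union of sets $a+b\mathbb N$ with $a,b\in\mathbb Z$. We call $T$ *stable* if $T+k\subseteq T$ for some $k\ne0$.

A semilinear set $T$ that is bounded below agrees, on all large integers, with a unique periodic set $R\subseteq\mathbb Z$. Let $p$ be the least period of $R$, so that $p=1$ when $T$ is finite. A residue class modulo $p$ is *sparse* if it is disjoint from $R$. We write $C\subseteq\mathbb Z_p$ for the set of sparse classes and $E=T\setminus R$ for the finite set of target points in them.

**Proposition 1.** *A semilinear set $T$ that is bounded below is stable if and only if $E=\emptyset$.*

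*Proof.* If $E=\emptyset$, then $T+k\subseteq T$ for every sufficiently large multiple $k$ of $p$. Conversely, let $T+k\subseteq T$ with $k\neq0$, and let $x\in T$. Then $k>0$ and $x+kp\mathbb N\subseteq T$, so $x\in R$. ∎

## 3 The complexity of robot games with a stable target

A stable target turns the game into a quantitative reachability game on a fixed number of vertices. In such games the opponent needs no memory [2]. We give the short argument for our case.

**Theorem 2.** *If $T$ is stable, then $\mathrm{Robot}(T)$ is in P.*

*Proof.* By symmetry, let $T+k\subseteq T$ with $k>0$. In each class $r\in\mathbb Z_k$, the target consists of the values that are at least some $\theta_r\in\mathbb Z\cup\{\pm\infty\}$. Induction on ranks gives $\mathrm{Win}+k\subseteq\mathrm{Win}$, so the losing set $L$ satisfies $L-k\subseteq L$.

Every $x\in L$ has a *safe* move, that is, some $v\in V$ with $x+v+U\subseteq L$. This move is also safe at $x-k$. Hence one move is safe for all losing values of a class. We take a move that is safe at the largest of them or, if there is no largest, at arbitrarily large ones. Consequently $x_0$ is losing if and only if there is a map $f:\mathbb Z_k\to V$ such that no play from $x_0$ reaches $T$ when the opponent follows $f$.

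There are $|V|^k$ maps, and $k$ is a constant. For each of them, consider the graph on $\mathbb Z_k$ with an edge of weight $f(r)+u$ from $r$ to $r+f(r)+u$ for every $u\in U$. The Bellman–Ford algorithm computes the supremum of the weights of paths from the class of $x_0$ to each class. Comparing these suprema with the numbers $\theta_r-x_0$ decides whether $T$ can be reached. ∎

## 4 The complexity of robot games with an unstable target

We begin with the upper bound. We then express computations by equations over sets of integers and turn these equations into games, first for targets with one sparse class and then for targets with several.

### 4.1 The upper complexity bound

Serre [8] proved that parity games, and thus reachability games, on one-counter automata with zero tests and unit updates can be solved in polynomial space.

**Proposition 3.** *For every semilinear $T$, the problem $\mathrm{Robot}(T)$ is in EXPSPACE.*

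*Proof.* Store the absolute value of the counter in a one-counter automaton. Keep in the control state its sign and its residue modulo a common eventual period of the two sides of $T$. Membership in $T$ can then be tested with a bounded number of decrements and zero tests, after which the counter is restored. The initial value and the moves are added by chains of unit steps. The automaton has exponential size, and Serre's theorem applies. ∎

### 4.2 Systems of equations

A *system* has variables $X_0,\dots,X_n$. For each $i\ge1$ and $\varepsilon\in\{1,2\}$, it has a finite set $A_{i,\varepsilon}$ of pairs $(k,a)$, where $k\neq i$ is the index of a variable and $a\in\mathbb Z$ is a *shift*. The variables denote the least subsets of $\mathbb Z$ such that
$$X_0=\{0\},\qquad X_i=\Big(\bigcup_{(k,a)\in A_{i,1}}(X_k+a)\Big)\cap\Big(\bigcup_{(k,a)\in A_{i,2}}(X_k+a)\Big)\quad(i\ge1).$$
These sets are obtained by iterating the equations, starting with $X_0=\{0\}$ and all other sets empty. The system is *nonnegative* if every $X_i$ is contained in $\mathbb N$.

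Let $M$ be a deterministic one-tape Turing machine that never moves beyond its end markers $\vdash$ and $\dashv$. For $N\ge4$, start it on the left marker, in state $q_0$, with $N-3$ blank cells between the markers. Write each configuration as a word of length $N$: a separator $\#$ followed by the tape, with the state recorded in the scanned cell. A halting configuration is repeated forever.

The successive configurations form an infinite word $z_0z_1z_2\dots$ over a finite alphabet. For a function $f$ that depends only on $M$, we have
$$z_x=f(z_{x-N-1},z_{x-N},z_{x-N+1})\qquad(x>N).$$

**Proposition 4.** *For fixed $M$, a nonnegative system with the following properties can be computed in time polynomial in $\log N$.*

- *The numbers of variables and pairs do not depend on $N$. All shifts have absolute value at most $N+1$, and the shift $-1$ occurs.*
- *For every letter $\delta$, some variable denotes $\{x\mid z_x=\delta\}$.*
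- *We have $0\in X_n$ if and only if $M$ accepts.*

*For a suitable $M$, deciding from the binary expansion of $N$ whether $0\in X_n$ is EXPSPACE-hard.*

*Proof.* Consider the equations
$$\begin{aligned}
P&=X_0\cup(P+1),\\
I&=(X_0+N-2)\cup\big((I-1)\cap(P+2)\big),\\
Y_\delta&=J_\delta\cup\bigcup_{f(\alpha,\alpha',\alpha'')=\delta}\big((Y_\alpha+N+1)\cap(Y_{\alpha'}+N)\cap(Y_{\alpha''}+N-1)\big),\\
F&=\big((F-1)\cap P\big)\cup\bigcup_{\delta\text{ accepting}}Y_\delta.
\end{aligned}$$
Here $J_\#=X_0\cup(X_0+N)$, $J_{(q_0,\vdash)}=X_0+1$, $J_{\text{blank}}=I$ and $J_\dashv=X_0+N-1$. The other $J_\delta$ are empty.

In the least solution, all sets lie in $\mathbb N$, with $P=\mathbb N$ and $I=\{2,\dots,N-2\}$. The sets $J_\delta$ describe $z_0,\dots,z_N$, and the triple intersections contain only integers greater than $N$. By induction on $x$, we have $x\in Y_\delta$ exactly when $z_x=\delta$. Thus $0\in F$ exactly when $M$ accepts.

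Give a new variable to each term of the unions, and another to the intersection of the first two factors of each triple intersection. All these variables denote subsets of $\mathbb N$, and no variable now occurs in its own equation. Each right-hand side is either an intersection of two translates or a union of translates, which we intersect with itself. This is a system, and we take $X_n=F$.

For the last claim, padding gives an EXPSPACE-hard language of binary words $w$ that is decidable in space $2^{|w|}$. Let $N$ have the binary expansion $100w$. The machine $M$ counts its cells, recovers $w$ and runs the decision procedure. ∎

### 4.3 The lower complexity bound for one sparse class

In this subsection, $T$ is semilinear, bounded below, unstable and not a singleton, and $|C|=1$. All finite sets with at least two elements are of this kind.

By Proposition 1, $E$ is non-empty. Translate $T$ so that $\min E=0$, and let $t=\max E$. Then:

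- $T\cap p\mathbb Z=E$;
- $T$ contains every sufficiently large non-multiple of $p$;
- if $t=0$, then $p\ge2$.

Fix a system given by Proposition 4. We use three kinds of *symbols*:

- the *challenges* $\langle\varepsilon,j\rangle$, with $\varepsilon\in\{1,2\}$ and $j\in\mathbb Z_p$;
- the *types* $(i,\eta,r)$, with $0\le i\le n$, $\eta\in\{1,2\}$ and $r\in\mathbb Z_p$;
- one further symbol $*$.

List them as $s_1,\dots,s_m$, challenges first. Let $\rho(s)\in\{0,\dots,p-1\}$ be the last component of $s$, with $\rho(*)=0$. Set
$$B=20p(t+1),\qquad K=B^{m+1},\qquad g(s_l)=B^l+\rho(s_l).$$
Thus $0<g(s)<K$ and $g(s)\equiv\rho(s)\pmod p$.

An *expression* is a formal integer combination $\sum\lambda_s s$ of symbols together with an integer $e$, its *offset*. Its value is $\sum\lambda_s g(s)+e$ modulo $K$, and its length is $\sum|\lambda_s|$.

**Lemma 5.** *Suppose that two expressions have the same value, that their lengths add up to at most $12$, and that their offsets differ by at most $8t$. Then they have the same coefficients and the same offset.*

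*Proof.* Let $\lambda_l$ be the coefficients of their difference. It evaluates to $e'+\sum_{l=1}^m\lambda_lB^l$, where $|e'|\le12(p-1)+8t<B$ and $|\lambda_l|\le12<B$. This integer is a multiple of $K$ of absolute value less than $K$, so it is zero. Reducing modulo $B,B^2,\dots$ shows that $e'$ and all $\lambda_l$ vanish. The offsets are then equal. ∎

We can now define the game. The opponent has one move for each challenge:
$$\mathrm{Ask}(\varepsilon,j)=g\langle\varepsilon,j\rangle.$$
For every type $\theta=(i,\eta,r)$ with $i\ge1$, every challenge $\langle\varepsilon,j\rangle$ and every $(k,a)\in A_{i,\varepsilon}$, the reacher has the move
$$\mathrm{Step}=-g\langle\varepsilon,j\rangle-g(\theta)+g(k,\varepsilon,r+j)+Ka.$$

Let $\mu$ be the least positive multiple of $K$ that bounds the absolute values of all these moves and of $\min T$, and above which every non-multiple of $p$ lies in $T$. Define
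$$\mathrm{code}(h,\theta)=g(\theta)-Kh-20\mu,\qquad \sigma_\eta=\mathrm{code}(0,(0,\eta,0)).$$
The map $\mathrm{code}$ is injective. The Ask and Step moves above together lead from $\mathrm{code}(h,\theta)$ to $\mathrm{code}(h-a,(k,\varepsilon,r+j))$.

With $\tau_1=0$ and $\tau_2=t$, the remaining moves of the reacher are
$$\mathrm{Finish}(\varepsilon,\eta)=-g\langle\varepsilon,0\rangle-\sigma_\eta+\tau_\varepsilon\quad(\varepsilon,\eta\in\{1,2\}),\qquad \mathrm{Jump}=-g(*)+30\mu.$$
All her moves are multiples of $p$ and are at most $30\mu$. Each contains exactly one symbol that is not a type, with coefficient $-1$. We call this symbol its *tag*.

The codes of true facts form the set
$$\Gamma=\{\mathrm{code}(h,(i,\eta,r))\mid h\in X_i,\ 0\le i\le n,\ \eta\in\{1,2\},\ r\in\mathbb Z_p\}.$$
Since the system is nonnegative, all elements of $\Gamma$ are at most $-19\mu$. In particular, $\Gamma$ is disjoint from $T$.

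**Proposition 6.** *If $h\in X_i$, then $\mathrm{code}(h,(i,\eta,r))$ is winning, provided that $i\ge1$ or $r=0$.*

*Proof.* Suppose that the opponent has just moved to a non-multiple of $p$ that is at least $-21\mu$. Then Jump leads to a non-multiple of $p$ that is at least $8\mu$, and the reacher wins.

From $\sigma_\eta$, she answers $\mathrm{Ask}(\varepsilon,0)$ with $\mathrm{Finish}(\varepsilon,\eta)$ and reaches $\tau_\varepsilon\in T$. She answers all other moves with Jump. This settles the case $i=0$.

For $i\ge1$, we use induction on the stage at which $h$ enters $X_i$. After $\mathrm{Ask}(\varepsilon,j)$, choose $(k,a)\in A_{i,\varepsilon}$ such that $h-a$ entered $X_k$ earlier. The corresponding Step leads to $\mathrm{code}(h-a,(k,\varepsilon,r+j))$, which is winning unless $k=0$ and $r+j\ne0$.

In that remaining case $h-a=0$, so this code is at least $-20\mu$. The counter before the Step is thus at least $-21\mu$, and it is congruent to $r+j$ modulo $p$. The reacher plays Jump instead and wins. ∎

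The converse depends on comparing her answers to two challenges.

**Lemma 7.** *Let $x\in\mathbb Z$ and $j\in\mathbb Z_p$. Suppose that there are $u_1,u_2\in U$ such that*
$$y_\varepsilon=x+\mathrm{Ask}(\varepsilon,j)+u_\varepsilon\in E\cup\Gamma\qquad(\varepsilon=1,2).$$
*Then $x\in\Gamma$, or else $t=0$, $j=0$ and $x\le-38\mu$.*

*Proof.* For $y\in\Gamma$, let $[y]$ be its type and let $e(y)=0$. For $y\in E$, let $[y]$ be the empty combination and let $e(y)=y$. In both cases $y$ is represented by $[y]$ with offset $e(y)\in[0,t]$.

The identities $x=y_\varepsilon-\mathrm{Ask}(\varepsilon,j)-u_\varepsilon$ give two expressions for $x$, each of length at most $5$ and with offset in $[-t,t]$. By Lemma 5, they are identical. Looking at the symbols that are not types, we obtain the formal equality
$$\mathrm{tag}(u_1)+\langle2,j\rangle=\mathrm{tag}(u_2)+\langle1,j\rangle.$$
Hence $u_\varepsilon$ has tag $\langle\varepsilon,j\rangle$, and it is a Step or a Finish.

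If $u_\varepsilon$ is a Step, let $\theta_\varepsilon=(i_\varepsilon,\eta_\varepsilon,r_\varepsilon)$ and $(k_\varepsilon,a_\varepsilon)$ be its parameters, and put $\kappa_\varepsilon=(k_\varepsilon,\varepsilon,r_\varepsilon+j)$. We have $\kappa_\varepsilon\neq\theta_\varepsilon$ because $k_\varepsilon\ne i_\varepsilon$, and
$$x=y_\varepsilon+g(\theta_\varepsilon)-g(\kappa_\varepsilon)-Ka_\varepsilon.$$
If $u_\varepsilon$ is a Finish, then $j=0$ and $x=y_\varepsilon+\sigma_{\eta_\varepsilon}-\tau_\varepsilon$ for some $\eta_\varepsilon$. There are three cases.

- *Two Steps.* The types satisfy $[y_1]+\theta_1+\kappa_2=[y_2]+\theta_2+\kappa_1$. The type $\kappa_1$ differs from $\theta_1$, and it differs from $\kappa_2$ in its second component. Hence $[y_1]=\kappa_1$. Likewise $[y_2]=\kappa_2$, so $\theta_1=\theta_2$. Call this type $\theta$ and its first component $i$. Now $y_\varepsilon=\mathrm{code}(h_\varepsilon,\kappa_\varepsilon)$ with $h_\varepsilon\in X_{k_\varepsilon}$, and $x=\mathrm{code}(h_\varepsilon+a_\varepsilon,\theta)$ for both $\varepsilon$. The integer $h_1+a_1=h_2+a_2$ lies in both unions that define $X_i$. Thus $x\in\Gamma$.

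- *A Step $u_\varepsilon$ and a Finish $u_{\varepsilon'}$.* The types satisfy $[y_\varepsilon]+\theta_\varepsilon=[y_{\varepsilon'}]+(0,\eta_{\varepsilon'},0)+\kappa_\varepsilon$. Counted with multiplicity, the right side has at least two symbols different from $\theta_\varepsilon$, and the left side has at most one. This case is impossible.

- *Two Finishes.* The offsets satisfy $e(y_1)=e(y_2)-t$. If $t>0$, this forces $y_2=t$, and so $x=\sigma_{\eta_2}\in\Gamma$. If $t=0$, then $x=y_1+\sigma_{\eta_1}$. Either $y_1=0$ and $x\in\Gamma$, or $y_1\in\Gamma$ and $x\le-38\mu$. ∎

**Proposition 8.** *We have $\mathrm{Win}\subseteq T\cup\Gamma$, with equality if $T$ is finite.*

*Proof.* Let $x\in\mathrm{Pre}(T\cup\Gamma)$. We show that $x\in\Gamma$. Choose $j\equiv-x\pmod p$. A round that begins with $\mathrm{Ask}(\varepsilon,j)$ ends at a multiple of $p$, so the reacher has answers that lead into $E\cup\Gamma$. By Lemma 7, either $x\in\Gamma$, or $t=0$ and $x\le-38\mu$.

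In the second case $p\ge2$. Moreover, every round from $x$ ends at or below $-7\mu$, and hence outside $T$. Her answers to $\mathrm{Ask}(1,1)$ and $\mathrm{Ask}(2,1)$ therefore lead into $\Gamma$. Lemma 7 with $j=1$ gives $x\in\Gamma$.

If $T$ is finite, then $p=1$, and Proposition 6 gives the reverse inclusion. ∎

**Theorem 9.** *Under the assumptions of this subsection, $\mathrm{Robot}(T)$ is EXPSPACE-hard, even for a fixed set $V$ and with $|U|$ bounded by a constant. If $T$ is finite, one can take $V=\{0,2t+1\}$, where $t=\max T-\min T$.*

*Proof.* By Propositions 6 and 8, the value $x_0=\mathrm{code}(0,(n,1,0))$ is winning exactly when $0\in X_n$. The game is computable in time polynomial in $\log N$, and neither $V$ nor the bound on $|U|$ depends on $N$. Hardness follows from Proposition 4.

Now let $T$ be finite, so that $p=1$ and $t\ge1$. Omit Jump, which Proposition 6 does not use in this case. In all moves, replace $g\langle1,0\rangle$ by $0$ and $g\langle2,0\rangle$ by $2t+1$, and count these numbers in the offsets. Only the identification of the tags in Lemma 7 needs a new argument. The offsets of the two expressions for $x$ lie in the following intervals.

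| | $u_\varepsilon$ has tag $\langle1,0\rangle$ | $u_\varepsilon$ has tag $\langle2,0\rangle$ |
|---|---|---|
| $\varepsilon=1$ | $[0,\ t]$ | $[t+1,\ 3t+1]$ |
| $\varepsilon=2$ | $[-2t-1,\ -t-1]$ | $[-t,\ t]$ |

The offsets differ by at most $5t+2\le8t$, so they are equal by Lemma 5. The table shows that $u_\varepsilon$ then has tag $\langle\varepsilon,0\rangle$ for both $\varepsilon$. The rest of the proof is unchanged. ∎

Two opponent moves are necessary here. If $T$ is finite and $|V|=1$, the problem reduces to finitely many one-player games, and these are in NP [1, Theorem 3].

### 4.4 The lower complexity bound for several sparse classes

With several sparse classes, we run a two-point game inside one of them. The other opponent moves punish the reacher if she leaves that class without winning. She can in turn punish the opponent if he uses them too early.

**Theorem 10.** *Let $T$ be semilinear, bounded below and unstable, with $|C|\ge2$. Then $\mathrm{Robot}(T)$ is EXPSPACE-hard, even for a fixed set $V$ and with $|U|$ bounded by a constant.*

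*Proof.* Take an instance of Theorem 9 for the target $\{0,1\}$ and reflect it by $x\mapsto1-x$. We obtain a game $(U',V')$ with target $\{0,1\}$ and initial value $x'\ge2$. Its winning set $\mathrm{Win}'$ is contained in $\mathbb N$ by Proposition 8. The set $U'$ contains a positive move, because a Step with shift $-1$ is negative before the reflection.

Translate $T$ so that $0\in E$, and choose $c\in C\setminus\{0\}$. Choose $b\ge1$ such that $E\subseteq[-b,b]$ and every element of $R$ greater than $b$ lies in $T$. Let $\gamma_0=0$. For $d\in C\setminus\{0\}$, let $\gamma_d$ be the representative of $d$ in $(b,b+p]$. Let $H>2b+p$ be a multiple of $p$, and let $Q=2H$. Define
$$\begin{aligned}
V={}&\{Qv-\gamma_c\mid v\in V'\}\ \cup\ \{-\gamma_d,\ H-\gamma_d\mid d\in C\setminus\{c\}\},\\
U={}&\{Qu+\gamma_c,\ Qu,\ Q(u-1)\mid u\in U'\}\ \cup\ \{Q+\gamma_d\mid d\in C\setminus\{0,c\}\}.
\end{aligned}$$
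Every reacher move is congruent modulo $Q$ to some $\gamma_d$. Every class in $C$ contains a reacher move that is at least $Q$. We show that $Qx'+\gamma_c$ is winning if and only if $x'\in\mathrm{Win}'$.

First let $x\in\mathrm{Win}'\setminus\{0,1\}$. We prove by induction on the rank of $x$ that $Qx+\gamma_c$ is winning.

- Suppose that the opponent plays $Qv-\gamma_c$. Choose $u\in U'$ such that $x+v+u$ has smaller rank. If this value is $0$ or $1$, the reacher reaches $0\in T$ with $Qu$ or $Q(u-1)$, respectively. Otherwise she plays $Qu+\gamma_c$, and induction applies.
- Any other opponent move leads to a value $y>-p$ with $y\equiv c-d\not\equiv0\pmod p$. Since $p$ is the least period of $R$, the set $C+(c-d)$ is not contained in $C$. Hence there is a class $d'\in C$ such that $y+d'$ is not sparse. A move in the class $d'$ that is at least $Q$ leads to an element of $R$ greater than $b$, and the reacher wins.

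For the converse, consider the sets
$$\begin{aligned}
S_1&=\{Qx+\gamma_c\mid x\notin\mathrm{Win}'\},\\
S_2&=\{y\ne0\mid y\equiv\gamma_d\ (\mathrm{mod}\ Q)\text{ for some }d\in C\setminus\{c\}\},\\
S_3&=\{y\mid y\equiv H+\gamma_d\ (\mathrm{mod}\ Q)\text{ for some }d\in C\}.
\end{aligned}$$
Their elements lie in sparse classes and outside $[-b,b]$, so they are not in $T$. The opponent can end every round in $S_1\cup S_2\cup S_3$ as follows.

- From $S_2$ he plays $H-\gamma_d$. From $S_3$ he plays a move congruent to $-\gamma_d$ modulo $Q$, which exists for every $d\in C$. In both cases the counter becomes congruent to $H$, and every answer leads to $S_3$.
- From $Qx+\gamma_c\in S_1$ he plays $Qv-\gamma_c$, where $x+v+U'$ is disjoint from $\mathrm{Win}'$. An answer $Qu+\gamma_c$ leads to $S_1$. Since $x+v+u\notin\{0,1\}$ for all $u\in U'$, every other answer leads to $S_2$.

Thus all values in $S_1$ are losing. Finally, $V$ is fixed and $|U|\le3|U'|+p$. ∎

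### 4.5 The classification

**Theorem 11.** *Let $T\subseteq\mathbb Z$ be a fixed semilinear set that is bounded below or above.*

1. *If $T$ is stable, then $\mathrm{Robot}(T)$ is in P.*
2. *If $T$ is a singleton, then $\mathrm{Robot}(T)$ is EXPTIME-complete.*
3. *Otherwise $\mathrm{Robot}(T)$ is EXPSPACE-complete. Hardness holds for a fixed set $V$ and with $|U|$ bounded by a constant, both depending only on $T$.*

*Proof.* By reflection, assume that $T$ is bounded below. The first item is Theorem 2. The second is, up to translation, the result of Arul and Reichert [1, Theorems 14 and 16]. In the third case $C\neq\emptyset$ by Proposition 1. Hardness follows from Theorem 9 or Theorem 10, and membership from Proposition 3. ∎

## 5 Consequences and limits

For the target $\{0\}$, the winning set is determined by an initial segment of exponential length [1]. Nothing similar holds for $\{0,1\}$. The following games have size $O(\log N)$, so the bounds are doubly exponential.

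**Proposition 12.** *Let $T=\{0,1\}$ and $V=\{0,3\}$. For every $N\ge4$, there is a set $U$ of $O(1)$ integers of absolute value $O(N)$ with the following property. If $\beta,\pi\ge1$ and*
$$x\in\mathrm{Win}\iff x-\pi\in\mathrm{Win}\qquad\text{for all }x\le-\beta,$$
*then $\beta\ge2^{N-3}$ and $\pi\ge2^{N-3}$.*

*Proof.* Let $M$ count once through all binary words on its $N-3$ cells, in states that it never uses again, and then count cyclically forever. Its sequence of configurations has preperiod and period at least $2^{N-3}$. Take the corresponding game from Theorem 9, in which $\mathrm{Win}=T\cup\Gamma$ and $\mu=O(N)$.

For $h\ge\beta$, we have $\mathrm{code}(h,\theta)\le-\beta$ and $\mathrm{code}(h+N\pi,\theta)=\mathrm{code}(h,\theta)-KN\pi$. Applying the hypothesis to the types of the variables $Y_\delta$ gives $z_{h+N\pi}=z_h$ for all $h\ge\beta$. The configurations numbered $\beta$ and $\beta+\pi$ are therefore equal, which implies both bounds. ∎

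It also matters that the target is tested only at the end of a round.

**Proposition 13.** *Suppose that the reacher wins as soon as the counter is $0$ after a move of either player. Then deciding the winner is EXPSPACE-complete, even for a fixed two-element set $V$.*

*Proof.* Membership follows as in Proposition 3. For hardness, take the game of Section 4.3 for $T=\{0,1\}$, with the original values $g\langle\varepsilon,0\rangle$. Let $w_\varepsilon=-1-g\langle\varepsilon,0\rangle$, with tag $\langle\varepsilon,0\rangle$. Change the target to $\{0\}$, add $w_1$ to $U$, and allow the reacher to play $w_2$ only when it leads to $0$. This is an instance of the variant: add $w_2$ to all opponent moves and subtract it from all moves in $U\cup\{w_1\}$.

The value $1$ is winning, so all of $T\cup\Gamma$ is winning. Conversely, suppose that answers $u_1,u_2$ to the two challenges lead from $x$ to $y_1,y_2\in T\cup\Gamma$. As in Lemma 7, the two expressions for $x$ are identical and $u_\varepsilon$ has tag $\langle\varepsilon,0\rangle$. If neither answer is a new move, then $x\in\Gamma$. If $u_2=w_2$, then $x=1$.

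In the remaining case $u_1=w_1$, so $x=y_1+1$ has offset at least $1$. If $u_2$ is a Finish, the other offset is $e(y_2)-1\le0$, a contradiction. If $u_2$ is a Step, then $y_2=1$, and the types satisfy $[y_1]+\kappa_2=\theta_2$. This is impossible because $\kappa_2\ne\theta_2$. The winning set is therefore still $T\cup\Gamma$. ∎

Finally, a target that is unbounded on both sides can behave in a fourth way.

**Proposition 14.** *Let $S=\{1\}\cup\{2,4,6,\dots\}$ and $T=\mathbb Z\setminus S$. Then $\mathrm{Robot}(T)$ is coNP-complete.*

*Proof.* For membership, we distinguish three cases.

- *$U$ contains both parities.* Unless the opponent moves into $1-U$, the reacher wins in the current round. This leaves a finite game of polynomial size.

- *$|U|\ge2$ and all moves in $U$ have the same parity.* Whenever the reacher can move to $1$, she can also move to another odd number, which lies in $T$. Thus $\mathrm{Pre}(X\cup\{1\})=\mathrm{Pre}(X)$ for all $X\supseteq T$. It follows that $\mathrm{Win}=T\cup\mathrm{Pre}(W)$, where $W$ is the winning set for the target $T\cup\{1\}$. This target is stable with $k=-2$, so Theorem 2 applies.

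- *$|U|=1$.* Adding the reacher's move to those of the opponent, we may assume $U=\{0\}$. A value is losing exactly when it starts an infinite path in $S$ with steps in $V$. If $V$ contains an even $v\ge0$, all even elements of $S$ are losing, and $1$ is losing exactly when $1+V$ meets $S$. Otherwise every infinite path visits $1$ infinitely often. Then $x_0$ is losing exactly when $S$ contains a path from $x_0$ to $1$ and a non-empty path from $1$ to itself. We may choose these without inner visits to $1$, so that their inner steps are even and negative. The first and last steps, together with the multiplicities of the inner steps in binary, form an NP certificate.

For hardness, let $a_1,\dots,a_k,s$ be positive integers. Deciding whether $s$ is a nonnegative integer combination of the $a_i$ is NP-hard [1, proof of Theorem 3]. Take $U=\{0\}$, $V=\{-2a_1,\dots,-2a_k,-1,2s+1\}$ and $x_0=1$. To stay in $S$, the opponent must move to $2s+2$. He can return to $1$ only by descending to $2$ with the moves $-2a_i$. Hence $1$ is losing exactly when the combination exists. ∎

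## 6 Conclusion and perspectives

Among semilinear targets bounded on one side, the EXPTIME bound of [1] extends beyond singletons only to the stable targets, which are in P, unless EXPTIME equals EXPSPACE. All remaining targets are as hard as one-counter games with control states.

We do not classify the semilinear targets that are unbounded on both sides. They all lie in EXPSPACE, and Proposition 14 shows that their classification must include coNP-complete cases. It would also be interesting to know whether two opponent moves suffice for every infinite target in the third case of Theorem 11.
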